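# $N/B$-wise independence for the price of a scan: tight I/O bounds for data shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling $N$ elements uniformly in external memory is in general much more expensive than scanning them. Afshani et al. (2026) showed that, with blocks of size $B$ and a tall cache, $O(N/B)$ I/Os give an almost $k$-wise independent permutation with error $O(k^2B^2/N)$. This guarantee ends at $k\approx\sqrt N/B$. We prove that a constant number of rounds of their shuffle achieves any fixed inverse-polynomial error for $k$ as large as $\Omega(N/B)$, and that this range is optimal. More generally, we determine the I/O complexity of almost $k$-wise independent permutations, up to constant factors, for every $k$ and with or without a tall cache. We also show that exact independence has a different threshold. In the indivisibility model, linear I/O cost allows exact $k$-wise independence for $k\le N/B^{1+\Omega(1)}$, and in general no further.

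## 1. Introduction

Consider minimizing a finite sum $F(x)=\frac1N\sum_{i=1}^Nf_i(x)$ by Stochastic Gradient Descent (SGD). The RANDOMSHUFFLE variant visits the $N$ terms in a fresh uniformly random order in each epoch. On strongly convex problems, after enough epochs, it converges faster than sampling with replacement (Gürbüzbalaban et al., 2021; HaoChen & Sra, 2019). On a large dataset, however, producing the order can dominate the cost of an epoch.

This cost is measured in the *I/O model* (Aggarwal & Vitter, 1988). One I/O transfers a block of $B$ elements between a disk and a memory that holds $M$ elements. Write $n=\lceil N/B\rceil$ and $m=\lceil M/B\rceil$. A scan takes $n$ I/Os, whereas a uniform shuffle takes $\Theta(\min\{N,n\log_mn\})$.

Afshani et al. (2026) proposed to settle for $k$-wise independence, in which any $k$ elements are placed as a uniform permutation would place them. Under the tall-cache assumption $M\ge B^2$, they gave two algorithms with $O(n)$ I/Os. The first is exactly 2-wise independent when $N$ is prime. The second, IO SHUFFLE, is almost $k$-wise independent with error $4k^2B^2/N$. Its analysis requires the $k$ elements to avoid one another, so it stops at a birthday bound. This leaves the following question:

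> *How much independence can a shuffle provide with $O(N/B)$ I/Os, and what does more independence cost?*

**Our contribution.** We answer this question with matching upper and lower bounds.

- **I/O-optimal almost $k$-wise permutations.** Fix any $a\ge1$. A constant number of rounds of IO SHUFFLE has error $N^{-a}$ for all $k\le cN/B$, where $c>0$ is an absolute constant (Theorem 4.1). For all $2\le k\le N$, the I/O complexity of achieving this error is
$$\Theta\big(n+n\log_m\min\{B,n\}+\min\{k,\;n\log_mn\}\big)$$
(Theorem 4.2). With a tall cache this is $\Theta(\min\{n+k,\;n\log_mn\})$.

- **I/O-optimal exact $k$-wise permutations.** With a tall cache and $2\le k\le n/\log(4B)$, the complexity of exact $k$-wise independence is
$$\Theta\Big(n\cdot\min\Big\{\log_mn,\;1+\frac{\log B}{\log(n/k)}\Big\}\Big)$$
(Theorem 5.2). This upper bound charges only for transfers of elements. An explicit algorithm with the same cost, all I/Os included, is exactly $k$-wise independent outside an event of probability $N^{-a}$.

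- **Lower bounds.** Both lower bounds hold for the expected cost of any randomized algorithm that treats elements as indivisible. They separate the two notions. At $k=n$ and with a tall cache, error $N^{-a}$ costs $O(n)$ I/Os, while zero error costs $\Omega(n\min\{\log_mn,\log B/\log\log B\})$.

| Guarantee | Afshani et al. (2026) | This paper |
|---|---|---|
| Almost $k$-wise | $k=O(\sqrt N/B)$, error $4k^2B^2/N$ | $k=O(N/B)$, error $N^{-a}$ |
| Exactly $k$-wise | $k=2$ | $k\le N/B^{1+\zeta}$, any fixed $\zeta>0$ |

*Table 1.* Independence attainable with $O(N/B)$ I/Os and a tall cache. Both ranges in the last column are optimal when $B$ and $\log_mn$ tend to infinity.

When $k=\Theta(n)$, a constant fraction of the $k$ elements share blocks in a typical round, so we cannot condition on the absence of collisions. Instead, we show that a first group of rounds makes every placement of $j$ elements at most $O(1)^j$ times as likely as it should be. A second group damps the correlations among $j$ elements by a factor $(j/n)^{2j}$. This pays for the $\binom kj$ choices of those elements as long as $k\le cn$.

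Section 2 contains definitions and related work, and Section 3 analyzes the iterated shuffle. Sections 4 and 5 treat almost and exact independence. Section 6 gives the lower bounds, Section 7 returns to SGD, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. $k$-wise independence and the model

We identify each element with its input position in $[N]$, and $\pi(x)$ is the output position of $x$. A random $\pi\in S_N$ is *almost $k$-wise independent with total error $\varepsilon$* if, for every $k$-tuple $x$ of distinct elements, the law of $\pi(x)$ is within $\ell_1$ distance $\varepsilon$ of the uniform law on $k$-tuples of distinct positions. It is *$k$-wise independent* if $\varepsilon=0$.

We assume $8B\le M\le N$, and an algorithm may draw uniform integers from ranges of size at most $N$. In the *indivisibility model*, elements can only be moved, copied or discarded, and only transfers of elements are charged. The output must occupy $n$ designated blocks.

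The Fisher–Yates algorithm produces a uniform permutation with $O(N)$ I/Os. One can also do so with $O(n\log_mn)$ I/Os: split the output into $\Theta(m)$ nearly equal buckets, send each element to a bucket with probability proportional to its remaining capacity, and recurse (cf. Sanders, 1998).

Logarithms without a base are binary. We use $\binom xu\le(ex/u)^u$, $\;x(x-1)\cdots(x-u+1)\ge(x/e)^u$, and
$$\sum_{1\le u\le x/e^2}(u/x)^{\alpha u}\le\frac{x^{-\alpha}}{1-e^{-\alpha}}\qquad(\alpha>0).\tag{1}$$
The last bound holds because consecutive terms have ratio at most $e^{-\alpha}$.

### 2.2. Fourier analysis on permutations

We use standard facts about $S_N$ (Fulton & Harris, 1991). Its irreducible representations $(V_\lambda,\rho_\lambda)$ are indexed by the partitions $\lambda$ of $N$ and can be taken real orthogonal. Let $d_\lambda=\dim V_\lambda$. The *level* of $\lambda$ is $\operatorname{lev}\lambda=N-\lambda_1$.

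For $T\subseteq[N]$, let $\Pi_T$ be the average of $\rho_\lambda$ over the permutations that fix $T$ pointwise. It is an orthogonal projection. By the branching rule, it is nonzero exactly when $|T|\ge\operatorname{lev}\lambda$.

A *measure* $\nu$ on $S_N$ is always nonnegative, with total mass $|\nu|\le1$. The *law of $\pi$ restricted to an event* $\mathcal E$ is the measure $\sigma\mapsto\Pr[\mathcal E,\ \pi=\sigma]$. Put $\hat\nu(\lambda)=\sum_\pi\nu(\pi)\rho_\lambda(\pi)$. The convolution $\nu'*\nu$, in which $\nu$ acts first, has transform $\hat\nu'\hat\nu$.

Let $\nu_T$ be the density of the image of $\nu$ under $\pi\mapsto\pi|_T$, relative to the uniform distribution on injections $T\to[N]$. Plancherel's formula gives
$$\|\nu_T\|_2^2=\sum_\lambda d_\lambda\|\hat\nu(\lambda)\Pi_T\|_{\rm HS}^2,\tag{2}$$
where the trivial representation contributes $|\nu|^2$. We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the operator, Hilbert–Schmidt and trace norms.

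**Lemma 2.1.** *Let $S\subseteq[N]$ and $1\le j\le|S|$. Suppose that $\nu_T\le A^j$ pointwise for every $j$-subset $T$ of $S$.*

*(a) If $S=[N]$, then $\sum_{\operatorname{lev}\lambda=j}d_\lambda\|\hat\nu(\lambda)\|_{\rm HS}^2\le\binom NjA^j$.*

*(b) If $|S|\le N/4$, then $\sum_{\operatorname{lev}\lambda=j}d_\lambda\|\hat\nu(\lambda)\Pi_S\|_{\rm HS}^2\le\binom{|S|}j(2A)^j$.*

*Proof.* See Appendix A. $\square$

### 2.3. Related Work

**Permutations.** The closest work is Afshani et al. (2026), which builds on CORGIPILE (Xu et al., 2024). The round that we iterate is theirs. They also proved an $\Omega(n\log_mB)$ lower bound for $N\ge B^2$ and small error. We know of no other I/O bounds for $k$-wise independent permutations.

For $N=B^2$, the iterated shuffle is essentially the square lattice shuffle of Håstad (2006). A recent preprint proves that the Thorp shuffle on $N=2^d$ cards mixes fully in $\Theta(d)$ rounds (OpenAI, 2026). Our concern is what a constant number of rounds achieves when $B$ is much smaller than $N$.

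Lemma 2.1 is an elementary relative of the level-$d$ inequality of Keevash & Lifshitz (2023). Jiang (2026) also controls low levels through the action on tuples. Gay et al. (2025) analyze reversible circuits by comparing with independent particles and splitting tuples by their collision pattern, and we use both ideas. Passing from approximate to exact independence goes back to Alon & Lovett (2013). The reweighting step that we use for this is known, and is credited in Section 5.

**Hashing.** Siegel (2004) obtained highly independent hash functions by repeatedly peeling off keys that have a private table cell. He also proved a lower bound by the method now called cell sampling. Pagh & Pagh (2008) showed that less space suffices if uniformity is required only with high probability on each fixed set. Our two thresholds parallel this distinction, with block transfers in the role of table cells. In our setting peeling gives only upper bounds on probabilities, which is why we need a spectral step.

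## 3. Iterating IO SHUFFLE

Algorithm 1 acts on an array whose length is a multiple of $b^2$. IO SHUFFLE is the case $b=B$, $r=2$.

---

**Algorithm 1** ITERATED-SHUFFLE$(b,r)$

1. Divide the array into blocks of $b$ positions, and group every $b$ consecutive blocks into a *gate*.
2. **for** $t=0,1,\dots,r$ **do**
3. &emsp; If $t>0$, transpose every gate, viewed as a $b\times b$ matrix whose rows are its blocks.
4. &emsp; Permute the blocks uniformly, and shuffle each block uniformly and independently.
5. **end for**

---

**Lemma 3.1.** *Let $N\ge B^3$, $b\le B$, $r\ge1$ and $k\le N':=b^2\lfloor N/b^2\rfloor$. One can permute $N$ elements using two independent runs of Algorithm 1 on $N'$ elements and $O(r(N/b+n\log_mB))$ I/Os in total. If the outputs of the two runs follow any almost $k$-wise independent law with total error $\varepsilon\ge0$, the result has total error at most $2\varepsilon$.*

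*Proof.* Line 4 costs $O(N/b)$ I/Os, using Fisher–Yates on the blocks. For line 3, cut the array into segments of $\Theta(B^2)$ elements made of whole gates, and sort each segment by destination. This costs $O(n+n\log_mB)$.

Call the first $N'$ positions the head, and the remaining ones, fewer than $B^2$, the tail. Let $s_z$ exchange the last $z$ head positions with the first $z$ tail positions. Let $Z$ be distributed as the number of tail elements that a uniform permutation sends to the head. We can sample $Z$ by sequential draws with a constant number of counters.

Output $\alpha's_Z\alpha$, where each of $\alpha,\alpha'$ runs Algorithm 1 on the head and shuffles the tail uniformly. The additional cost is within the stated bound.

The permutations with a given value of $Z$ form one double coset of $S_{N'}\times S_{N-N'}$. Hence the output would be uniform if both head permutations were uniform. Each of them is evaluated at no more than $k$ points, chosen independently of it. Replacing them one at a time proves the error bound. $\square$

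**Standing assumptions.** In the rest of this section and in Theorems 4.1 and 5.1, we take
$$b=B\ge B_0,\qquad B^2\mid N,\qquad N\ge B^3.$$
These statements concern only the output distribution, so they also apply with $(N',b)$ in place of $(N,B)$. We put $\beta=1/2000$, and fix a sufficiently small absolute constant $c_0>0$ and then a sufficiently large absolute constant $B_0$.

Let $H\le S_N$ be the group of permutations that map blocks to blocks, and let $\tau$ be the permutation in line 3. A run with $r$ rounds outputs
$$\pi=h_r\tau h_{r-1}\cdots\tau h_0,$$
where the $h_t$ are independent and uniform in $H$. Denote the law of $\pi$ by $\mu_r$. Since $H$ is a group, $\mu_r*\mu_s=\mu_{r+s}$.

An element of a set $T$ is *alone in $T$ at time $t$* if no other element of $T$ is in its block when $h_t$ is applied. A run is *$\gamma$-peelable on $T$* if every nonempty $T'\subseteq T$ has at least $\gamma|T'|$ elements that are alone in $T'$ at some time. The time may depend on the element.

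**Lemma 3.2.** *Let $|T|=j\le n/2$. Let $\nu$ be the law of an $r$-round run, restricted to an event on which the run is $\gamma$-peelable on $T$. Then $\nu_T\le(2e(r+1)/\gamma)^j$.*

*Proof.* Put $T_1=T$, and obtain $T_{i+1}$ by deleting the elements that are alone in $T_i$ at some time. The *depth* of an element is the last $i$ for which it belongs to $T_i$. Peelability gives $|T_i|\le(1-\gamma)^{i-1}j$, so the depths sum to at most $j/\gamma$.

There are at most $\binom{\lfloor j/\gamma\rfloor}j\le(e/\gamma)^j$ such assignments of depths, and $(r+1)^j$ assignments of witnessing times. Fix one of each, and order $T$ as $x_1,\dots,x_j$ by nonincreasing depth. Then at its witnessing time $t_i$, the element $x_i$ shares a block with none of $x_1,\dots,x_{i-1}$.

Fix target positions $y_1,\dots,y_j$. Let $E_i$ be the event that $x_i$ has the property just stated and ends at $y_i$. Condition on the trajectories of $x_1,\dots,x_{i-1}$, which determine $E_1,\dots,E_{i-1}$, and on all $h_t$ with $t\ne t_i$. This determines the position of $x_i$ before $h_{t_i}$, and the position it must have afterwards in order to reach $y_i$.

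Under this conditioning, $h_{t_i}$ is uniform in $H$ subject to $i-1$ prescribed values. If the block of $x_i$ contains none of the earlier elements, its image is uniform over at least $(n-j)B\ge N/2$ positions. Hence $\Pr[E_1\cap\dots\cap E_j]\le(2/N)^j$. Sum over the assignments, and multiply by the number of injections, which is at most $N^j$. $\square$

A *stage* is a run with four rounds. A set or tuple of $j$ positions is *crowded* if fewer than $j/2$ of them are alone in their blocks. The next lemma says that, outside one unlikely event, a stage breaks up every cluster with overwhelming probability.

**Lemma 3.3.** *There is an event, determined by $h_1,h_2,h_3$, on which we call the stage good, with the following properties. It fails with probability $\eta=O(N^{-1/24})$. For every set $T$ of size $1\le j\le c_0n$,*
$$\Pr[\text{the stage is good and }\pi(T)\text{ is crowded}]\le(j/n)^{4\beta j}.$$

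*Proof.* See Appendix B. $\square$

Let $\kappa\le\mu_4$ be the law of a stage restricted to the event that it is good.

**Lemma 3.4.** *If $\lambda$ has level $j$ with $1\le j\le c_0n$, then $\|\hat\kappa(\lambda)\|\le(j/n)^{\beta j}$.*

*Proof.* Put $q=j/n$. Realize $V_\lambda$ inside the space of functions on $j$-tuples of distinct positions, with the counting inner product. Summing out one coordinate is an equivariant map to functions on $(j-1)$-tuples, and that space contains no copy of $V_\lambda$. So every $\psi\in V_\lambda$ sums to zero in each coordinate.

We first show that an $H$-invariant unit vector $\psi\in V_\lambda$ is concentrated on crowded tuples. Fix all coordinates except the $i$-th. By invariance, $\psi$ is constant as coordinate $i$ ranges over the unoccupied blocks, which contain at least $N/2$ positions. There are at most $jB=qN$ other available positions. The zero sum and Cauchy–Schwarz give
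$$\sum_{x_i\text{ in an unoccupied block}}\psi(x)^2\le2q\sum_{x_i\text{ in an occupied block}}\psi(x)^2.\tag{3}$$

Let $w_s$ be the sum of $\psi(x)^2$ over the tuples in which exactly $s$ coordinates are alone. Suppose that $s-1$ of the fixed coordinates are alone among themselves. Then the tuples on the left of (3) have $s$ coordinates alone, and those on the right have $s-1$ or $s-2$. Summing over $i$ and over the fixed coordinates gives
$$s\,w_s\le2qj\,(w_{s-1}+w_{s-2}).$$
The tails $W_s=\sum_{s'\ge s}w_{s'}$ therefore satisfy $W_s\le16q\,W_{s-2}$ for $s\ge j/4$. Starting from $s=\lceil j/2\rceil$, we can apply this at least $j/8$ times. Thus
$$\sum_{y\text{ not crowded}}\psi(y)^2\le(16q)^{j/8}.\tag{4}$$

Now let $\varphi\in V_\lambda$ be a unit vector with $\hat\kappa(\lambda)\varphi\neq0$, and let $\psi$ be the unit vector in the direction of this image. It is $H$-invariant, because $h_4$ is uniform and independent of the rest of the stage. With $K(x,y)=\kappa\{\pi:\pi(x)=y\}$, we have
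$$\|\hat\kappa(\lambda)\varphi\|=\sum_{x,y}K(x,y)\varphi(x)\psi(y).$$
All row and column sums of $K$ are at most 1. By Cauchy–Schwarz and Lemma 3.3, the terms with $y$ crowded contribute at most $q^{2\beta j}$. By Cauchy–Schwarz and (4), the other terms contribute at most $(16q)^{j/16}$. For $q\le c_0$ the total is at most $q^{\beta j}$. $\square$

**Lemma 3.5.** *Let $S\subseteq[N]$, $K\le c_0n$ and $t\ge1$. Suppose that $\binom{|S|}j(j/n)^{\beta tj}\le(j/n)^j$ for $1\le j\le K$. Then there is a measure $\nu\le\mu_{4t}$ with $|\nu|\ge1-t\eta-2/n$ such that $\nu_T\le(60t)^{|T|}$ for all $T\subseteq S$ with $|T|\le K$.*

*Proof.* Realize a run with $4t$ rounds as $t$ independent stages. Let $\nu$ be its law, restricted to the event that it is $\frac12$-peelable on every $T\subseteq S$ with $|T|\le K$.

If this event fails, some such nonempty set is crowded at the end of every stage. By Lemma 3.3 and (1), the failure probability is at most
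$$t\eta+\sum_{j=1}^K\binom{|S|}j(j/n)^{\beta tj}\le t\eta+2/n.$$
Lemma 3.2 gives the density bound, since $4e(4t+1)\le60t$. $\square$

## 4. I/O-optimal almost $k$-wise permutations

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, under the standing assumptions, the following holds. If $a\ge1$, $k\le cN/B$ and $r\ge Ca$, then $\mu_r$ is almost $k$-wise independent with total error at most $N^{-a}$.*

*Proof.* Let $t=2/\beta$ and $c=\min\{c_0/2,\,1/(120et)\}$. Fix a set $S$ of $k$ elements. Since $\binom kj(j/n)^{2j}\le(ek/n)^j(j/n)^j$, Lemma 3.5 applies with $K=k$. Let $\nu$ be the measure it provides, and put
$$\omega=\kappa^{*t}*\nu\le\mu_{8t}.$$
Then $|\omega|\ge1-2t\eta-2/n$.

Levels above $k$ do not contribute to (2) for the set $S$. Lemmas 3.4 and 2.1(b) therefore give
$$\big\|\omega_S-|\omega|\big\|_2^2\le\sum_{j=1}^k(j/n)^{4j}\binom kj(120t)^j\le\sum_{j=1}^k(j/n)^{3j}\Big(\frac{120etk}n\Big)^j\le\frac2{n^3}.$$
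So the total error of $\mu_{8t}$ on $S$ is at most
$$2(1-|\omega|)+\sqrt{2/n^3}=O(N^{-1/24}).$$
This is at most $N^{-1/25}$, because $N\ge B_0^3$.

Let $P$ be the transition matrix of $\mu_{8t}$ on $k$-tuples, and let $U$ be that of a uniform permutation. Then $PU=UP=U$, so $P^s-U=(P-U)^s$. The total error is the largest $\ell_1$ norm of a row, and this matrix norm is submultiplicative. Take $s=\lceil25a\rceil$. Further rounds cannot increase the error. $\square$

For larger $k$ we run the same algorithm with smaller blocks. This gives our main result.

**Theorem 4.2.** *Fix $a\ge1$. For all $8B\le M\le N$ and $2\le k\le N$, the I/O complexity of generating an almost $k$-wise independent permutation with total error $N^{-a}$ is*
$$\Theta\big(n+n\log_m\min\{B,n\}+\min\{k,\;n\log_mn\}\big).$$
*The upper bound is attained in the worst case by an explicit algorithm, with all of its I/Os counted. The lower bound holds for expected cost in the indivisibility model.*

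*Proof.* The lower bound is Theorem 6.1. If $N<B^3$ or $k\ge n\log_mn$, a uniform shuffle with $O(n\log_mn)$ I/Os meets the bound.

Otherwise put $b=\min\{B,\lfloor cN/(2k)\rfloor\}$. If $b<B_0$, then $N=O(n+k)$, and we use Fisher–Yates.

If $b\ge B_0$, then $N'\ge\max\{b^3,N/2\}$ and $k\le cN'/b$. Apply Theorem 4.1 to $(N',b)$ with exponent $2a+2$, and then Lemma 3.1. The error is at most $N^{-a}$. The cost is $O(N/b+n\log_mB)=O(n+k+n\log_mB)$, and here $B\le n$. $\square$

## 5. I/O-optimal exact $k$-wise permutations

To remove the error, we slightly change the probabilities of the outputs of Algorithm 1. This leaves the worst-case number of transfers unchanged.

The next lemma is not new. The reweighting method is due to Sherstov (2013), and its form for the Fourier algebra appears in Wang (2026, Lemma 4.13). Du et al. (2026) give a version for unitary designs. We include the short proof.

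**Lemma 5.1.** *Let $2k\le N$, and let $\omega$ be a probability measure with*
$$\delta:=\sum_{1\le\operatorname{lev}\lambda\le2k}d_\lambda\|\hat\omega(\lambda)\|_{\rm tr}\le\tfrac12.$$
*Then there is a $k$-wise independent probability measure $\omega'\le(1+2\delta)\omega$.*

*Proof.* For $f:S_N\to\mathbb R$, let $\|f\|_A=\sum_\lambda d_\lambda\|\mathbb E_\pi f(\pi)\rho_\lambda(\pi)\|_{\rm tr}$, with $\pi$ uniform. This is the Fourier algebra norm. It satisfies $\|f\|_\infty\le\|f\|_A$ and $\|ff'\|_A\le\|f\|_A\|f'\|_A$ (Eymard, 1964).

Let $\mathcal P_k$ be the span of the functions that depend on at most $k$ values of $\pi$. It is also the span of the matrix entries of the representations of level at most $k$ (Ellis et al., 2011). Hence the orthogonal projection $Q_k$ onto $\mathcal P_k$ does not increase $\|\cdot\|_A$.

Let $p$ be the density of $\omega$ and let $f=Q_{2k}p-1$, so that $\|f\|_A=\delta$. Products of two members of $\mathcal P_k$ lie in $\mathcal P_{2k}$. Therefore, for $w\in\mathcal P_k$,
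$$Q_k(pw)=w+Lw,\qquad\text{where }Lw=Q_k(fw).$$
The operator $L$ has norm at most $\delta$ for $\|\cdot\|_A$. So $w=\sum_{i\ge0}(-L)^i1$ satisfies $Q_k(pw)=1$ and $\|w-1\|_\infty\le2\delta\le1$. Thus $pw$ is a probability density with uniform $k$-marginals. $\square$

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, under the standing assumptions, the following holds. If $a\ge1$, $k\le cn$ and*
$$r\ge Ca\Big(1+\frac{\log B}{\log(n/k)}\Big),$$
*then $\mu_r\ge(1-N^{-a})\,\omega^\star$ pointwise, for some exactly $k$-wise independent probability measure $\omega^\star$.*

*Proof.* Take $c\le c_0/2$. Put $\Lambda=1+\log B/\log(n/(2k))$ and $t=\lceil3\Lambda/\beta\rceil$. For $1\le j\le2k$ we have
$$N/j\le(n/j)^\Lambda\qquad\text{and}\qquad60et\le c_0^{-\Lambda}\le(n/j)^\Lambda.$$
Hence
$$\binom Nj(60t)^j(j/n)^{\beta tj}\le(j/n)^j.\tag{5}$$
So Lemma 3.5 applies with $S=[N]$ and $K=2k$. Let $\nu$ be the measure it provides, and put
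$$\omega=\nu*\kappa^{*t}*\nu\le\mu_{12t}.$$
Since $t=O(\log N)$, we have $|\omega|\ge1-3t\eta-4/n=1-O(N^{-1/24}\log N)$.

Hölder's inequality gives $\|\hat\omega(\lambda)\|_{\rm tr}\le\|\hat\nu(\lambda)\|_{\rm HS}^2\|\hat\kappa(\lambda)\|^t$. By Lemma 2.1(a), Lemma 3.4 and (5),
$$\sum_{1\le\operatorname{lev}\lambda\le2k}d_\lambda\|\hat\omega(\lambda)\|_{\rm tr}\le\sum_{j=1}^{2k}(j/n)^j\le2/n.$$
Apply Lemma 5.1 to $\omega/|\omega|$. It yields a $k$-wise independent $\omega'$ with $\mu_{12t}\ge(1-N^{-1/25})\,\omega'$.

Composing a $k$-wise independent permutation with any independent permutation, on either side, preserves $k$-wise independence. Write each of $\lceil25a\rceil$ copies of $\mu_{12t}$ as a mixture of $\omega'$ and a remainder of weight $N^{-1/25}$. In their convolution, the only term without a factor $\omega'$ has weight at most $N^{-a}$. Further rounds preserve the conclusion. Finally, $\Lambda\le2(1+\log B/\log(n/k))$, which gives the stated number of rounds. $\square$

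**Theorem 5.2.** *Suppose that $M\ge B^2$ and $2\le k\le n/\log(4B)$. In the indivisibility model, the worst-case and the expected I/O complexity of generating a $k$-wise independent permutation are both*
$$\Theta\Big(n\cdot\min\Big\{\log_mn,\;1+\frac{\log B}{\log(n/k)}\Big\}\Big).$$

*Proof.* The lower bound is Theorem 6.2. A uniform shuffle gives the bound $O(n\log_mn)$. It costs only $O(n)$ if $B$ is bounded or $N<B^3$.

In the remaining cases take $b=B$. Then $N'/B\ge n/2$, and $k\le cN'/B$ because $B$ is large. Every permutation in the support of $\omega^\star$ is produced by some choices in Algorithm 1. Sample from $\omega^\star$, carry out those choices, and apply Lemma 3.1 with $\varepsilon=0$. $\square$

We do not claim that sampling from $\omega^\star$ is computationally efficient. Running Algorithm 1 unchanged is efficient, and by Theorem 5.1 its output can be coupled to equal such a sample with probability at least $1-N^{-a}$.

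## 6. The Limits of Linear I/O Cost

Our lower bounds rest on a short description of where each output element came from. As in Hong & Kung (1981), we obtain it by cutting an execution into phases.

**Lemma 6.1.** *Let $T\ge n$ be an integer. An execution with at most $T$ I/Os can be assigned a table of at most $2T$ cells, each with one of $2T$ possible values, together with a word of length $d(y)$ over $m+1$ symbols for each output position $y$, such that:*

1. *The average of $d(y)$ is at most $8T/n$.*
2. *A fixed decoder, given $y$ and its word, finds the input block of $\pi^{-1}(y)$. It inspects at most $d(y)+1$ cells and detects the end of the word by itself.*

*Proof.* See Appendix C. $\square$

**Theorem 6.1.** *Let $2\le k\le N$ and $0\le\varepsilon\le1/2$. In the indivisibility model, generating an almost $k$-wise independent permutation with total error $\varepsilon$ takes*
$$\Omega\big(n+n\log_m\min\{B,n,1/\varepsilon\}+\min\{k,\;n\log_mn\}\big)$$
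*I/Os in expectation.*

*Proof.* See Appendix C. $\square$

For $N\ge B^2$, the middle term is essentially the bound of Afshani et al. (2026). The last term extends the permutation bound of Aggarwal & Vitter (1988) from $k=N$ to every $k$.

Exact independence also constrains sets of elements that are chosen after the execution is known. Siegel's cell sampling exploits this.

**Theorem 6.2.** *Let $2\le k\le n/\log(4B)$. In the indivisibility model, generating a $k$-wise independent permutation takes*
$$\Omega\Big(n\cdot\min\Big\{\log_mn,\;1+\frac{\log B}{\log(n/k)}\Big\}\Big)$$
*I/Os in expectation.*

*Proof.* See Appendix C. $\square$

## 7. SGD with the iterated shuffle

Afshani et al. (2026) study K-WISE-RANDOMSHUFFLE, which uses exactly $k$-wise independent orders. They ask how approximate independence affects convergence. For the iterated shuffle the effect is negligible.

**Corollary 7.1.** *Fix $a\ge1$ and $\zeta>0$. Suppose that $M\ge B^2$ and $k\le N/B^{1+\zeta}$. There is an explicit shuffle with $O(N/B)$ I/Os such that SGD with this shuffle can be coupled with K-WISE-RANDOMSHUFFLE, for some $k$-wise independent law. Under the coupling, all iterates in $\ell$ epochs agree with probability at least $1-\ell N^{-a}$.*

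*Proof.* If $N<B^3$, or if $B$ is bounded in terms of $\zeta$, shuffle uniformly. Otherwise Theorem 5.1, with exponent $2a+2$, applies to $(N',B)$ with $O(a(1+1/\zeta))$ rounds.

By Lemma 3.1, the resulting permutation of $[N]$ can be coupled to equal a $k$-wise independent one with probability at least $1-N^{-a}$. The visiting order is the inverse permutation, and inversion preserves $k$-wise independence. Couple the epochs independently and take a union bound. $\square$

In particular, if all iterates stay within distance $D$ of the minimizer, the expected squared errors of the two methods differ by at most $D^2\ell N^{-a}$.

## 8. Conclusion and Future Work

With a tall cache, a constant number of scans gives almost $k$-wise independence up to $k=\Theta(N/B)$ and exact independence up to $k=N/B^{1+\Omega(1)}$. Both ranges are optimal in general.

Three questions remain. Our constants are very large, so the results are asymptotic, and the true number of rounds needed in Theorem 4.1 is unknown. We have not determined the complexity of exact independence for all $k>n/\log(4B)$. Finally, it would be useful to make the exact sampler of Theorem 5.2 computationally efficient.

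## A. Omitted proofs from Section 2

*Proof of Lemma 2.1.* The hypothesis gives $\|\nu_T\|_2^2\le A^j$. Also, $\|\hat\nu\Pi_T\|_{\rm HS}^2=\operatorname{tr}(\hat\nu\Pi_T\hat\nu^\top)$. By (2), it suffices to prove the following inequalities on each $V_\lambda$ of level $j$:
$$\sum_{T\subseteq[N],\,|T|=j}\Pi_T\succeq I,\qquad\qquad\sum_{T\subseteq S,\,|T|=j}\Pi_T\succeq2^{-j}\,\Pi_S\quad\text{if }|S|\le N/4.$$

(a) The first sum commutes with $\rho_\lambda$, so it is a scalar. The ranges of the $\Pi_T$ span a nonzero invariant subspace, which must be $V_\lambda$. Their ranks therefore sum to at least $d_\lambda$. Taking traces shows that the scalar is at least 1.

(b) Let $R\subseteq S$ have size $l>j$. Decomposing the stabilizer of $R\setminus\{i\}$ into cosets of the stabilizer of $R$ gives
$$\sum_{i\in R}\Pi_{R\setminus\{i\}}=\frac{lI+Z}{N-l+1}\,\Pi_R,\qquad Z=\sum_{i\in R,\ z\notin R}\rho_\lambda((i\;z)).$$

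We use two standard facts. First, by Pieri's rule, the range of $\Pi_R$ decomposes under the permutations of $R$ into representations $V_\xi$, where $\xi$ arises from $\lambda$ by deleting the bottom boxes of $N-l$ distinct columns. Second, the sum of all transpositions acts on any irreducible $V_\xi$ as the scalar $\operatorname{ct}(\xi)$ (Diaconis & Shahshahani, 1981). Here $\operatorname{ct}(\xi)$ is the sum of the contents of the boxes, and the content of a box is its column index minus its row index.

Now $Z$ is the sum of all transpositions, minus those inside $R$, minus those outside $R$. On the component $V_\xi$ it therefore equals $\operatorname{ct}(\lambda)-\operatorname{ct}(\xi)-\binom{N-l}2$.

The bottom boxes of all $N-j$ columns of $\lambda$ have total content $\binom{N-j}2-j$. Exactly $l-j$ of these boxes are not deleted. They lie in distinct columns of index at most $\xi_1\le l$, so their total content is at most $\sum_{q=j+1}^l(q-1)$. Hence every eigenvalue of $lI+Z$ on the range of $\Pi_R$ is at least
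$$l+\binom{N-j}2-j-\sum_{q=j+1}^l(q-1)-\binom{N-l}2=(l-j)(N-l-j+1).$$
Thus
$$\sum_{i\in R}\Pi_{R\setminus\{i\}}\succeq(l-j)\Big(1-\frac j{N-l+1}\Big)\Pi_R.$$

Iterate this from $l=|S|$ down to $l=j+1$. Each $j$-subset is reached $(|S|-j)!$ times, which cancels the product of the factors $l-j$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, the remaining product is at least
$$\Big(1-\frac{4j}{3N}\Big)^{N/4}\ge4^{-j/3}\ge2^{-j}.\qquad\square$$

## B. Omitted proofs from Section 3

*Proof of Lemma 3.3.* Let $g=n/B\ge N^{1/3}$ be the number of gates. For $t=1,\dots,4$, *layer $t$* consists of the $g$ gates of the $t$-th transposition. For $t\le3$, the permutation $h_t$ carries each block from a gate of layer $t$ to a gate of layer $t+1$. We regard these blocks as the edges of a multigraph.

Put $\theta_u=\max\{B^{-1/4},\sqrt{u/g}\}$. The stage is *good* if both of the following hold.

- **(G1)** Every set of $u$ gates from layers 1, 2 and 3, with $1\le u\le g/B^{12}$, spans fewer than $5u/4$ edges.
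- **(G2)** For $t\le3$ and every set $U$ of $u$ gates of layer $t+1$, with $1\le u\le g/e^4$, at most $u/\sqrt B$ gates of layer $t$ have more than $\theta_uB$ edges to $U$.

**The failure probability.** Any $z$ specified blocks all enter a specified set of $u$ gates with probability at most $(u/g)^z$.

For (G1), take $z=\lceil5u/4\rceil$. The probability of a violation of size $u$ is at most
$$\binom{3g}u\binom{uB}z(u/g)^z\le\big(3e^{9/4}B^{5/4}(u/g)^{1/4}\big)^u\le(u/g)^{u/8}.$$
The last step uses $(u/g)^{1/8}\le B^{-3/2}$ and $B\ge B_0$.

A violation of (G2) gives $v=\lceil u/\sqrt B\rceil\le u$ gates with at least $z=\lceil\theta_uBv\rceil\ge B^{1/4}u$ edges to $U$. For a given $t$, there are at most $\binom gu^2\le(g/u)^{3u}$ choices of the two sets. Each choice is a violation with probability at most
$$\binom{Bv}z(u/g)^z\le\big(e\sqrt{u/g}\big)^z\le(u/g)^{z/4}\le(u/g)^{4u}.$$
Summing over $t$ and $u$ with (1) gives $\eta=O(g^{-1/8})=O(N^{-1/24})$.

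**Crowded sets.** Put $q=j/n$. A crowded set occupies fewer than $3j/4$ blocks. So if $\pi(T)$ is crowded, there is a set $Q\subseteq T$ with $|Q|>j/4$ such that
$$\text{every element of }Q\text{ ends in a block occupied by }T\setminus Q.\tag{6}$$
There are at most $2^j$ choices of $Q$. For a uniform permutation, (6) has probability at most $q^{j/4}$.

**Case 1: $j\le g/(3B^{12})$.** We show that (G1) makes the stage $1/(16B^2)$-peelable on $T$.

Let $T'\subseteq T$ be nonempty, and let $p$ be the number of its elements that are alone in $T'$ at some time. Let $u_t$ be the number of gates of layer $t$ that $T'$ visits, and let $e_t$ be the number of blocks it occupies at time $t$.

In each layer, all but at most $p$ of the visited gates contain an element that is never alone. That element has a companion in its incoming block, and the transposition sends the two to different outgoing blocks. It also has a companion in its outgoing block, which came from a different incoming block. So the gate has at least two occupied blocks on each side. Therefore
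$$e_1\ge2\max\{u_1,u_2\}-2p,\qquad e_2\ge2\max\{u_2,u_3\}-2p.$$
Bound the two maxima below by $(2u_1+u_2)/3$ and $(u_2+2u_3)/3$. With $u=u_1+u_2+u_3$, this gives $e_1+e_2\ge4u/3-4p$.

Since $u\le3j\le g/B^{12}$, property (G1) implies $p>u/48$. A gate holds $B^2$ elements, so $u\ge3|T'|/B^2$. Hence $p\ge|T'|/(16B^2)$, as required.

By Lemma 3.2, the probability that the stage is good and $\pi(T)$ is crowded is at most $(160eB^2)^j\,2^jq^{j/4}$. In this case $q\le B^{-13}$, so this is at most $(320e\,q^{5/52})^j$.

**Case 2: $j>g/(3B^{12})$.** Now $q\ge B^{-14}$. Put $\theta=q^{1/56}\ge B^{-1/4}$.

Condition on the permutations of whole blocks, and suppose that they make the stage good. The blocks that an element visits are then determined by the offsets within blocks that it receives from $h_0,\dots,h_3$. This is because a transposition turns the offset into the index of the outgoing block within the gate.

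Any $s$ elements of one block receive prescribed offsets with probability at most $(e/B)^s$. At the cost of a factor $e^{4j}$, we may therefore treat all $4j$ offsets as independent and uniform. The elements then become independent walkers. Each starts at a fixed gate of layer 1 and leaves every gate through a uniformly random block.

Fix $Q$, and condition on the walks of $T\setminus Q$. Let $W$ be the set of at most $j$ blocks through which they leave layer 4. Let $U_4$ be the set of gates of layer 4 with more than $\theta B$ blocks in $W$. For $t=3,2,1$, let $U_t$ be the set of gates of layer $t$ with more than $\theta B$ edges to $U_{t+1}$. We have
$$|U_4|\le\frac j{\theta B}=\frac{gq}\theta\le\theta^2g\le g/e^4.$$
Hence $\theta_u\le\theta$ for all $u\le|U_4|$, and (G2) gives $|U_t|\le|U_{t+1}|/\sqrt B$. The number of walkers that start in $U_1$ is thus at most
$$B^2|U_1|\le\frac j{\theta\sqrt B}\le jB^{-1/4}\le j/8.$$

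More than $j/8$ walkers of $Q$ start outside $U_1$. To end in $W$, such a walker must step from outside $U_t$ into $U_{t+1}$ for some $t\le3$, or from outside $U_4$ into $W$. This has probability at most $4\theta$, independently for the different walkers. So the conditional probability that $\pi(T)$ is crowded is at most
$$e^{4j}\,2^j(4\theta)^{j/8}\le(4e^4q^{1/448})^j.$$

For $q\le c_0$, the bounds in both cases are at most $q^{j/500}=q^{4\beta j}$. $\square$

## C. Omitted proofs from Section 6

*Proof of Lemma 6.1.* Cut the execution into phases of $m$ consecutive I/Os. Since $T\ge n\ge m$, there are at most $2T/m$ phases. A phase *handles* an element if a copy of that element is in memory at some moment of the phase. Each phase handles at most $M+mB\le2mB$ elements.

The table has one cell for each I/O step and one for each output block. The cell of a read names the phase that last wrote the block being read, or gives the input index of that block if it has never been written. The cell of an output block records the same information at the end of the execution. All other cells are arbitrary. There are at most $T+n\le2T$ cells, and at most $2T$ possible values.

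Trace the element at position $y$ backwards, starting from the cell of its output block. When the trace reaches a phase, consider the first moment of that phase at which the element is in memory. There are two possibilities.

- The element was present at the start of the phase. We record the symbol $0$ and pass to the preceding phase.
- The element arrived with the $i$-th I/O of the phase. We record $i$ and inspect the cell of that read. By the choice of the moment, the cell names an earlier phase or an input block.

The trace stops at the input block of the element. The recorded symbols form the word of $y$, and the decoder can replay the trace from them. The trace visits distinct phases, each of which handles the element. Hence $\sum_yd(y)\le(2T/m)(2mB)=4TB\le8TN/n$. $\square$

**Common setup for Theorems 6.1 and 6.2.** Let $T_0$ be the expected cost of the algorithm. An element ends at any specified position with probability at most $1/N+\varepsilon/2\le1/2$. If its input block is never read, it cannot move. So each input block is read with probability at least $1/2$, and $T_0\ge n/2$.

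Put $T=\lceil4T_0\rceil\ge n$. Call an execution *cheap* if it uses at most $T$ I/Os, which happens with probability at least $3/4$. It suffices to bound $T$ from below. All the claimed bounds are $O(n\log_mn)$, so we may assume that $n$ exceeds a large constant and that $T\le n^2$.

Put $D=\lfloor16T/n\rfloor$ and $L=(m+1)^D$. In a cheap execution, at least $N/2$ positions are *short*, meaning that $d(y)\le D$. After padding, a short position has one of $L$ words.

*Proof of Theorem 6.1.* The term $n$ was proved above.

For the middle term, classify the short positions of a cheap execution by output block and padded word. There are at most $nL$ classes, and the elements of one class come from one input block. By Cauchy–Schwarz, the number of ordered pairs of distinct elements that share both an input block and an output block is at least
$$\frac{N^2}{4nL}-N\ge NB\Big(\frac1{8L}-\frac1B\Big).$$
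Almost 2-wise independence bounds the expectation of this number by $NB(2/n+\varepsilon/2)$. Hence $L=\Omega(\min\{B,n,1/\varepsilon\})$. Taking logarithms and using $T\ge n$ gives the middle term.

For the last term, let $y$ be a uniform $k$-tuple of distinct positions, independent of the execution, and let $x=\pi^{-1}(y)$. Then $x$ is also uniform and independent of the execution. So the pair $(x,y)$ is within total variation distance $1/4$ of a pair of independent uniform tuples.

With probability at least $9/16$, the execution is cheap and $\sum_id(y_i)\le32kT/n$. In that event, $x$ is determined by $y$, the table, the concatenated words, and the offsets of its entries within their input blocks. So $x$ lies in a set that depends only on $y$ and has size at most
$$(2T)^{2T}(m+1)^{32kT/n}B^k.$$
An independent uniform tuple must lie in this set with probability at least $9/16-1/4>1/4$. The displayed quantity is therefore at least $\frac14(N/e)^k$, which gives
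$$2T\log(2T)+\frac{32kT}n\log(m+1)+2\ge k\log(n/6).$$
One of the first two terms is $\Omega(k\log n)$. Since $T\le n^2$, either $T=\Omega(k)$ or $T=\Omega(n\log_mn)$. $\square$

*Proof of Theorem 6.2.* If $n<B^8$, Theorem 6.1 with $\varepsilon=0$ already gives $\Omega(n\log_mn)$. So assume $B\le n^{1/8}$. If $k<n^{3/4}$, the claimed bound is $O(n)$. If $L>n^{1/8}$, then $T=\Omega(n\log_mn)$. We may thus assume
$$B\le n^{1/8},\qquad k\ge n^{3/4},\qquad L\le n^{1/8}.$$
Put $p=k/(1000T)$. We claim that
$$p^{D+1}N<4k.\tag{7}$$

Suppose not, and fix a cheap execution. Keep each cell of its table independently with probability $p$. Let $Y$ be the number of kept cells, and let $X$ be the number of short positions whose decoding inspects only kept cells. Then $\mathbb EX\ge p^{D+1}N/2\ge2k$ and $\mathbb EY\le k/500$.

A Chernoff bound gives $\Pr[Y>k/64]\le2^{-k/64}\le1/N$, since $k\ge n^{3/4}$ and $N\le n^{9/8}$. As $X\le N$, some outcome has both $Y\le k/64$ and $X\ge k$.

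The permutation of every cheap execution therefore contains a partial bijection of size $k$ that is determined by the following data:

- the kept cells and their values, with at most $(4T^2+1)^{k/64}\le n^{k/8}$ possibilities;
- a set of $k$ output positions, with at most $(eN/k)^k\le(en^{3/8})^k$ possibilities;
- their padded words, with at most $L^k\le n^{k/8}$ possibilities;
- the offsets of their elements within the input blocks, with at most $B^k\le n^{k/8}$ possibilities.

These data describe a fixed family of at most $(en^{3/4})^k$ partial bijections. By exact $k$-wise independence, $\pi$ contains any one of them with probability at most $(e/N)^k\le(e/n)^k$. A cheap execution then has probability at most $(e^2n^{-1/4})^k<3/4$. This contradiction proves (7).

Write $s=T/n\ge1$. Since $D+1\le17s$ and $N/k\ge B$, inequality (7) gives
$$17s\log(1000sn/k)\ge\log(B/4).$$
If $s\ge\log(4B)$, the theorem follows because $\log(n/k)\ge1$. Otherwise $s\le n/k$, so the logarithm on the left is $O(\log(n/k))$. Together with $s\ge1$, this gives $s=\Omega(1+\log B/\log(n/k))$. $\square$
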